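# The cost of a rank defect: Brown-type algorithms and lower bounds for singular nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system $F(x)=0$ of $n$ equations, whose Jacobian has rank $n-r$ at a solution $x^*$, is to be solved from values of single components of $F$. If $F''$ is Lipschitz and $\|F(x)\|\ge c\|x-x^*\|^2$, a Brown-type algorithm converges locally with any prescribed Q-order $q$ and uses $n(n+r^2)/2+O(qnr)$ values per iteration. On this class, for $2\le r\le n/2$, $n\to\infty$ and a suitable $q$, its Ostrowski efficiency is within a factor $2+o(1)$ of the best possible for deterministic methods. If $r=o(\sqrt n)$ or $\sqrt n\ll r\ll n$, it is asymptotically optimal, and the optimal efficiency is $(2+o(1))\log(r+n/r)/(n^2+nr^2)$. A second algorithm treats $C^{m,\alpha}$ systems with an error bound of order $m$, including nonisolated zeros, with $n^2/2+O(qn)$ values per iteration for fixed $m,\alpha,r$. The hypotheses of an earlier convergence theorem of Ge, Xia and Liu are shown to be insufficient.

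*MSC:* 65H10; 65Y20.

*Keywords:* Singular nonlinear system; Rank defect; Brown algorithm; Q-order; Efficiency; Lower bound

## 1. Introduction

We study the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^{\mathrm T},\quad x\in\mathbb R^n, \tag{1.1}$$

near a solution $x^*$ at which

$$\operatorname{rank}F'(x^*)=n-r,\qquad r\ge1. \tag{1.2}$$

The unit of cost is an *evaluation*, meaning the value of one $f_i$ at one point. Arithmetic is exact and is not counted.

Several techniques give fast convergence under (1.2). Bordered systems were used by Griewank [9] for $r=1$ and by Shen and Ypma [15] for larger $r$, under second-order regularity conditions. Feng, Frank and Schnabel [5] proved multistep superlinear convergence of tensor methods for $r=1$. Deflation [8,12] gives quadratic convergence at isolated complex zeros of polynomial or analytic systems, and Lee, Li and Zhi [11] gave a two-step form for zeros needing one deflation. Zeng [18] treated semiregular nonisolated zeros. Karapetyants, Kolmogorov and Zapata [10] recently obtained R-superlinear convergence for $r=1$ from values and Jacobians along a homotopy. All these methods use derivatives.

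At a regular zero, Brown's method [3] converges quadratically with $n^2/2+O(n)$ evaluations per iteration. Brent [2] gave an orthogonal version and reused its coordinate frame, obtaining order $q$ with $n^2/2+O(qn)$ evaluations. Rabin [14] showed that about $n^2/2$ scalar products are needed to solve a linear system exactly. Recent lower bounds concern scalar iterations without memory [4] and Gauss–Newton-type methods [17]. They do not measure the cost of a rank defect.

Ge, Xia and Liu [7] adapted Brown's method to (1.2). Their Theorem 3.1 asserts local Q-quadratic convergence to $x^*$ whenever $F'$ is Lipschitz and no $\nabla f_i(x^*)$ vanishes. Their stated cost is $n^2/2+O(n)$ evaluations per iteration. This theorem is not correct as stated. For $F(x)=(x_1,x_1)^{\mathrm T}$ its hypotheses hold at every point of a line, and one sequence cannot converge to two of these points. Theorem 4.1 below shows that assuming an isolated zero does not help. The proof in [7] treats the functions in its formula (2.6) as if they were those in its formula (2.1). The latter vanish at $x^*$, whereas the former are in general of size $\|x_k-x^*\|$ there.

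An improvement must therefore add hypotheses. To compare methods of different orders we use Ostrowski's efficiency, as in [2]. A *method* is any deterministic rule which, given $x_0$ and all previous answers, selects the next evaluation. After $N$ answers it reports an approximation $\xi_N$. The efficiency of a run is

$$\liminf_{N\to\infty}\frac1N\log^+\log^+\frac1{\|\xi_N-x^*\|}.$$

Convergence of Q-order $q$ with $W$ evaluations per iteration gives efficiency at least $(\log q)/W$.

Let $\mathcal Q(n,r)$ be the class of pairs $(F,x^*)$ satisfying (1.2) for which, near $x^*$, $F''$ is Lipschitz and $\|F(x)\|\ge c\|x-x^*\|^2$ for some $c>0$. Let $E(n,r)$ be the supremum of the efficiencies that a single method guarantees on this class, from all starting points in a neighbourhood that may depend on $F$. We prove the following.

1. On $\mathcal Q(n,r)$, Q-order $q$ is attained with at most $n(n+r^2)/2+32qn(r+1)$ evaluations per iteration (Theorem 3.1).
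2. Let $2\le r\le n/2$ and $n\to\infty$. If $r=o(\sqrt n)$, or if $r/\sqrt n\to\infty$ and $r=o(n)$, then
$$E(n,r)=(2+o(1))\,\frac{\log(r+n/r)}{n^2+nr^2}. \tag{1.3}$$
In the remaining cases (1.3) holds within a factor $2$ (Theorem 4.2).
3. For $C^{m,\alpha}$ systems with an error bound of order $m$, Q-order $q$ is attained with $n^2/2+O_{m,\alpha,r}(qn)$ evaluations per iteration (Theorem 3.2). The error bound cannot be omitted, and $C^{m,\alpha}$ cannot be weakened to $C^m$ (Theorem 4.1).

Fast convergence at singular zeros is not new in itself. The contributions are the evaluation counts and the lower bounds in terms of $r$. Section 2 gives the algorithms, Section 3 their convergence, and Section 4 the lower bounds and a comparison.

## 2. The modified Brown algorithms

Both algorithms carry out a Lyapunov–Schmidt reduction numerically. The frame and the sweeps are Brent's [2], and setting aside equations with small pivots follows [7].

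**The frame at $x$.** Let $0<\rho=\|F(x)\|<1$ and $\tau=1/\log(1/\rho)$. Start with $Q=I$ and $\nu=0$. For $i=1,\dots,n$, compute the vector $a$ with entries

$$a_j=\frac{f_i(x+\rho Qe_j)-f_i(x)}{\rho},\qquad j=\nu+1,\dots,n.$$

If $\|a\|<\tau$, set $f_i$ aside. Otherwise, transform the last $n-\nu$ columns of $Q$ orthogonally so that the first of them becomes $\|a\|^{-1}\sum_ja_jQe_j$. Then increase $\nu$ by one and put $i_\nu=i$, $s_\nu=\|a\|$.

With the final $Q$ and $\nu$, write

$$X(y,z)=x+Q\binom yz,\qquad y\in\mathbb R^\nu,\quad z\in\mathbb R^{n-\nu}.$$

Let $G_t=f_{i_t}\circ X$ for $1\le t\le\nu$, and let $H(y,z)$ collect the equations set aside. We shall see that $G=0$ defines a function $y=\varphi(z)$. The reduced system is $g(z)=H(\varphi(z),z)$.

A *sweep* at fixed $z$ consists of the successive updates

$$y_t\leftarrow y_t-G_t(y,z)/s_t,\qquad t=1,\dots,\nu.$$

To *sample at $z$ with $k$ sweeps* is to perform $k$ sweeps and return $y$ and $H(y,z)$ as approximations of $\varphi(z)$ and $g(z)$. This takes at most $kn$ evaluations. Below, $\beta$ denotes a multi-index with $n-\nu$ entries.

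**Algorithm 2.1.** Choose $x_0$ and an integer $q\ge2$. Set $k=0$.

*Step* 1: If $F(x_k)=0$, stop. Otherwise build the frame at $x_k$ and put $\delta=\rho^{1/4}$.

*Step* 2: Sample at the points $\delta\beta/2$, $|\beta|\le2$, with one sweep from $y=0$. Let $P$ be the quadratic interpolant of the sampled values of $g$. Let $B$ be the linear map sending $v$ to the matrix $P''[v,\cdot]$.

*Step* 3: Put $z_1=0$ and $\lambda_1\equiv0$. For $j=1,\dots,8q-1$, do Step 4.

*Step* 4: Put $h_j=\delta^{2+j/2}$. Sample at $z=z_j$ and at each $z=z_j+h_je_i$, with four sweeps from $y=\lambda_j(z)$. Let $\lambda_{j+1}$ be the affine interpolant of the sampled values of $\varphi$, and $D_j$ the forward-difference Jacobian of those of $g$. With $B^+$ the Moore–Penrose inverse, put
$$z_{j+1}=z_j-B^+D_j.$$

*Step* 5: Put $x_{k+1}=X(\lambda_{8q}(z_{8q}),z_{8q})$, increase $k$ and return to Step 1.

End of Algorithm 2.1.

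For more degenerate zeros we minimize polynomial models of $g$, in the spirit of tensor methods.

**Algorithm 2.2.** Choose $x_0$ and an integer $q\ge2$. Set $k=0$ and $\ell=2$.

*Step* 1: If $F(x_k)=0$, stop. Otherwise build the frame at $x_k$.

*Step* 2: Put $\delta=\rho^{1/\ell}$, $w_j=(1+1/\ell)^j$, $\delta_j=\delta^{w_j}$ and $k_j=\lceil2\ell w_j\rceil$. Let $J$ be the first index with $w_J\ge2q\ell^2$. Put $z_0=0$ and do Step 3 for $j=0,\dots,J-1$.

*Step* 3: Sample at $z_j+\delta_j\beta/\ell$, $|\beta|\le\ell-1$, with $k_j$ sweeps from $y=0$. Interpolate the sampled values of $g$ by a polynomial $P_j$ of degree at most $\ell-1$. Let $z_{j+1}$ minimize $\|P_j\|$ on $\|z-z_j\|\le\delta_j$, up to an error $\delta_j^\ell$ in value.

*Step* 4: Obtain $y$ by $k_J$ sweeps at $z_J$ from $0$, and put $x^+=X(y,z_J)$. If $\|F(x^+)\|>\rho^{q\ell}$, increase $\ell$ by one and return to Step 2.

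*Step* 5: Put $x_{k+1}=x^+$, increase $k$ and return to Step 1.

End of Algorithm 2.2.

**Remark.** Neither algorithm is given the rank or a rank tolerance. Algorithm 2.1 uses only linear algebra. Algorithm 2.2 also solves polynomial least-squares problems in at most $r$ variables, which require no evaluations.

## 3. Convergence analysis

Vectors carry the Euclidean norm, $B(x,\varepsilon)$ is a closed ball, and $Z=F^{-1}(0)$.

**Basic assumptions.** There are an integer $m\ge2$ and numbers $0<\alpha\le1$, $c>0$ such that, near $x^*$:

(A) $F$ is of class $C^{m,\alpha}$;

(B) $\|F(x)\|\ge c\operatorname{dist}(x,Z)^m$;

(C) (1.2) holds.

By the Łojasiewicz inequality [13], a real-analytic $F$ satisfies (B) for some $m$ near each of its zeros. The class $\mathcal Q(n,r)$ is the case where $m=2$, $\alpha=1$ and $x^*$ is isolated.

Let $K_0$ be a Lipschitz constant of $F$ near $x^*$. We write $a\lesssim b$ if $a\le C\tau^{-C}b$, with $C$ independent of $x$, $q$ and the inner index $j$. For fixed $\gamma>0$, the relation $a\lesssim\rho^\gamma b$ implies $a\le b$ when $x$ is close to $x^*$. In the lemmas, $x$ is sufficiently close to $x^*$, and $\delta=\rho^{1/\ell}$ with a fixed $\ell\ge2$.

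**Lemma 3.1.** *There is a bounded lower triangular matrix $L$, with diagonal $s_1,\dots,s_\nu$, such that*

$$G_y(0,0)=L+O(\rho),\qquad G_z(0,0)=O(\rho),\qquad\|L^{-1}\|\lesssim1.$$

*Moreover $n-\nu\le r$, with equality on $\mathcal Q(n,r)$. Given $F(x)$, the frame takes at most $n(n+1)/2+rn$ evaluations.*

**Proof.** Each difference quotient is within $O(\rho)$ of the corresponding directional derivative. After $f_{i_t}$ is accepted, its derivative is therefore $s_t+O(\rho)$ along column $t$ and $O(\rho)$ along the later columns. Subsequent transformations act only on those later columns. Since $s_t\ge\tau$, the three estimates follow.

An equation set aside has derivative $O(\tau)$ on the span of the last $n-\nu$ columns. Hence the norm of $F'(x^*)$ on this span tends to zero as $x\to x^*$. This forces $n-\nu\le r$, and the count follows.

On $\mathcal Q(n,r)$, the $(n-r+1)$th singular value of $F'(x)$ is $O(\|x-x^*\|)=O(\rho^{1/2})$. The reciprocal of the $\nu$th is $\lesssim1$. Thus $\nu\le n-r$. □

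**Lemma 3.2.** *In the box $\|y\|,\|z\|\le5\delta$, the equation $G=0$ is equivalent to $y=\varphi(z)$, where $\|\varphi(z)\|\lesssim\delta^2$. The $C^{m,\alpha}$ norms of $\varphi$ and $g$ are $\lesssim1$.*

**Proof.** In the box, $G_y=L+O(\delta)$ and $G(0,z)=O(\delta^2)$. Thus $y\mapsto y-L^{-1}G(y,z)$ maps $B(0,5\delta)$ into itself with Lipschitz constant at most $1/2$. Its fixed point has norm $\lesssim\delta^2$. The remaining bounds follow by repeated differentiation of $\varphi'=-G_y^{-1}G_z$, using $\|G_y^{-1}\|\lesssim1$. □

**Lemma 3.3.** *If $\|z\|\le5\delta$ and $\|y-\varphi(z)\|\le\delta^{3/2}$, then a sweep stays in the box, and its result satisfies*

$$\|y^+-\varphi(z)\|\lesssim\delta\|y-\varphi(z)\|.$$

**Proof.** Let $d=y-\varphi(z)$ and $d^+=y^+-\varphi(z)$. Just before update $t$, the error is $d^{(t)}=(d_1^+,\dots,d_{t-1}^+,d_t,\dots,d_\nu)$. Expanding $G_t$ about $(\varphi(z),z)$ gives

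$$s_td_t^+=-\sum_{j<t}L_{tj}d_j^++O(\delta\|d^{(t)}\|).$$

Induction on $t$ gives $|d_t^+|\lesssim\delta\|d\|$ and keeps the next point in the box. □

**Theorem 3.1** (*Convergence under quadratic growth*). *Let $(F,x^*)\in\mathcal Q(n,r)$. There is a neighbourhood of $x^*$, independent of $q$, from which Algorithm 2.1 stops at $x^*$ or converges to it, with*

$$\|x_{k+1}-x^*\|\le(K_0\|x_k-x^*\|)^q.$$

*Each iteration takes at most $n(n+r^2)/2+32qn(r+1)$ evaluations.*

**Proof.** Since $\|x_k-x^*\|=O(\delta^2)$, we have $x^*=X(\varphi(z^*),z^*)$ with $\|z^*\|=O(\delta^2)$. The matrix $g'(z^*)$ is the Schur complement of $G_y$ in a matrix of rank $\nu$, so it is zero. Also

$$\|g(z)\|=\|F(X(\varphi(z),z))\|\ge c\|z-z^*\|^2.$$

Hence $\|g''(z^*)[v,v]\|\ge2c\|v\|^2$ for all $v$.

By Lemmas 3.2 and 3.3, the values in Step 2 have error $\lesssim\delta^3$. Therefore $\|B-g''(z^*)\|\lesssim\delta$. It follows that $B$ is injective and $\|B^+\|=O(1)$.

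Put $\delta_j=\delta^{1+j/2}$, so that $h_j=\delta\delta_j$. We claim that

$$\|z_j-z^*\|\le\delta_j,\qquad\|\lambda_j-\varphi\|\le\delta^{j+1/2}\ \text{ on }B(z_j,\delta_j). \tag{3.1}$$

This holds for $j=1$. Assume it for $j$. Four sweeps leave an error $\lesssim\delta^{j+9/2}$, which is at most $h_j^2$. Consequently $\|D_j-g'(z_j)\|\lesssim h_j$, and

$$\|z_{j+1}-z^*\|=\|B^+(B(z_j-z^*)-D_j)\|\lesssim\delta\delta_j+\delta_j^2+h_j\lesssim\delta^{1/2}\delta_{j+1}.$$

On $B(z_j,3\delta_j)$, which contains $B(z_{j+1},\delta_{j+1})$, we have

$$\|\lambda_{j+1}-\varphi\|\lesssim h_j^2+h_j\delta_j+\delta_j^2\lesssim\delta^{j+2}.$$

Both estimates have a spare factor $\delta^{1/2}$, so (3.1) holds for $j+1$.

At $j=8q$ we obtain $\|x_{k+1}-x^*\|\lesssim\delta\rho^q$. Thus $\|x_{k+1}-x^*\|\le\rho^q\le(K_0\|x_k-x^*\|)^q$. In a small neighbourhood the error is at least halved, so the argument applies to every iteration.

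The number of evaluations is at most

$$n+\frac{n(n+1)}2+rn+n\binom{r+2}2+4n(r+1)(8q-1),$$

which is within the stated bound. □

**Theorem 3.2** (*Convergence under an error bound*). *Assume* (A)–(C) *and put $\ell_*=\lfloor m/\alpha\rfloor+1$. From every $x_0$ close enough to $x^*$, Algorithm 2.2 stops at a zero $x_\infty$ or converges to one. If $x^*$ is isolated, then $x_\infty=x^*$. For all large $k$,*

$$\|x_{k+1}-x_\infty\|\le6(K_0\|x_k-x_\infty\|)^q,$$

*and iteration $k$ takes at most $n^2/2+12q\ell_*^4\binom{r+\ell_*-1}{r}n$ evaluations.*

**Proof.** Let $2\le\ell\le\ell_*$. For small $\rho$ we have $\sum_j\delta_j\le2\delta$, so all points $z$ used lie in $B(0,2\delta)$. By Lemma 3.3, $k_j$ sweeps leave an error at most $\delta^{k_j/2}\le\delta_j^\ell$. Also $\|x^+-x_k\|\le3\delta$.

Now let $\ell=\ell_*$, so that $\ell\ge m+1$ and $1/\ell<\alpha/m$. We claim that $B(z_j,\delta_j)$ contains a zero of $g$. For $j=0$ this follows from (B) and Lemma 3.2.

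Assume the claim for $j$. Interpolation reproduces the Taylor polynomial of degree $m$, and its nodes are a scaled copy of a fixed unisolvent set. Hence $\|P_j-g\|\lesssim\delta_j^{m+\alpha}$ on the ball, and so $\|g(z_{j+1})\|\lesssim\delta_j^{m+\alpha}$. By (B), some zero of $F$ lies at distance $\lesssim\delta_j^{1+\alpha/m}$ from $X(\varphi(z_{j+1}),z_{j+1})$. This distance is at most $\delta_{j+1}$. That zero lies in the box, so its $z$-part is a zero of $g$. The claim follows.

In particular $\|F(x^+)\|\lesssim\delta_J\le\rho^{2q\ell}$, and the test in Step 4 is passed. Thus $\ell$ never exceeds $\ell_*$.

With $\rho_k=\|F(x_k)\|$, accepted steps satisfy $\rho_{k+1}\le\rho_k^{q\ell}$ and $\|x_{k+1}-x_k\|\le3\rho_k^{1/\ell}$. Their total length is at most $6\rho_0^{1/\ell_*}$. The iterates therefore stay near $x^*$ and converge to a zero. Once $\ell$ has stopped changing,

$$\|x_{k+1}-x_\infty\|\le6\rho_{k+1}^{1/\ell}\le6\rho_k^q\le6(K_0\|x_k-x_\infty\|)^q.$$

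Finally, $w_J\le3q\ell^2$, so

$$\sum_{j\le J}k_j\le\tfrac52\ell(\ell+1)w_J\le\tfrac{45}4q\ell^4.$$

Each stage has at most $\binom{r+\ell-1}r$ nodes. Adding the frame and the residuals gives the count. □

## 4. Lower bounds

We use the classical adversary technique: a hard system is built in *phases* while the method runs. Single out a group $z$ of variables, and fix an integer $T$ and radii $\varepsilon_k\downarrow0$.

Phase $k$ starts with a system having exactly one zero, whose $z$-part is $c_k$. The $z$-parts of all previously recorded points are at distance at least $2\varepsilon_k$ from $c_k$. The phase answers $T$ evaluations of one run, and records their points and the $T$ reports preceding them. It changes the system only where $\|z-c_k\|<\varepsilon_k$, and never changes an answer already given. It must end in the starting situation of phase $k+1$, with

$$\|c_{k+1}-c_k\|+2\varepsilon_{k+1}\le\varepsilon_k/2.$$

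**Lemma 4.1.** *Suppose that the phases can be carried out against arbitrary requests, and that the resulting systems and their zeros converge. Then for every method there are a limit $(F,x^*)$ and starting points tending to $x^*$ whose runs have efficiency at most*

$$\limsup_{k\to\infty}\frac{\log\log(1/\varepsilon_k)}{kT}.$$

*If $\varepsilon_{k+1}=\varepsilon_k^\Gamma$, this bound is $(\log\Gamma)/T$.*

**Proof.** Divide the phases into consecutive stretches. Make the $j$th so long that it contains a fraction at least $1-1/j$ of all phases up to its end. Allot the stretches to runs $1,2,\dots$, giving each run infinitely many. At its first stretch, start a run from the current zero.

All answers agree with the limit system, and reports recorded in phase $k$ have error at least $\varepsilon_{k+1}$. If one of its stretches ends with phase $k$, a run has made $(1-o(1))kT$ evaluations. Its last recorded reports in these stretches give the bound. □

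Fix a smooth radial function $\psi$, supported in the open unit ball and equal to $1$ on $B(0,1/2)$. To *cut off* a function at radius $\varepsilon$ about $c$ is to multiply it by $\psi((\cdot-c)/\varepsilon)$.

### 4.1. Necessity of the assumptions

Part (b) below is a variant of the scalar lower bound of Sikorski and Trojan [16] for zeros of infinite multiplicity.

**Theorem 4.1.** *Let $1\le r<n$ and $m\ge2$. For every method there is a system with a unique zero $x^*$, satisfying* (1.2) *and $\nabla f_i(x^*)\ne0$ for all $i$, on which runs starting arbitrarily close to $x^*$ have efficiency zero. The system can be chosen either*

(a) *of class $C^m$, with $\|F(x)\|\ge c\|x-x^*\|^m$ near $x^*$; or*

(b) *of class $C^\infty$.*

**Proof.** Take

$$F=(y_1,\dots,y_{n-r},\ y_1+h(z_1),\ y_1+z_2^2,\dots,y_1+z_r^2).$$

Here $h=u^m$ in (a), and $h=\exp(-1/u^2)$, extended by zero, in (b). We build $u$ with $T=1$, singling out $t=z_1$ and starting from $u_0(t)=t$, $\varepsilon_0=1$.

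In phase $k$ we have $u_k(t)=t-c_k$ for $|t-c_k|\le\varepsilon_k$. Let $\theta_k=2^{-k}\theta_0$ with $\theta_0$ small. For one of the values $\theta=0,\theta_k/2,\theta_k$, the point $c_{k+1}=c_k+\theta\varepsilon_k$ is at distance at least $\theta_k\varepsilon_k/4$ from both points to be recorded. Put

$$u_{k+1}(t)=u_k(t)-\theta\varepsilon_k\psi((t-c_k)/\varepsilon_k),\qquad\varepsilon_{k+1}=\theta_k\varepsilon_k/8,$$

and answer with $u_{k+1}$. The $u_k$ converge in $C^1$, and $1/2\le u'\le3/2$. Since $\log(1/\varepsilon_k)=O(k^2)$, Lemma 4.1 gives efficiency zero.

With $w=(t-c_k)/\varepsilon_k$,

$$u_{k+1}^m-u_k^m=\varepsilon_k^m[(w-\theta\psi(w))^m-w^m].$$

This has $C^m$ norm $O(\theta_k)$, so $u^m\in C^m$. The growth bound in (a) follows from $u'\ge1/2$.

On $B(c_k,\varepsilon_k)\setminus B(c_{k+1},\varepsilon_{k+1})$ we have $|u|\le3\varepsilon_k$ and $|u^{(j)}|\le C_j\varepsilon_k^{-j}$. Thus every derivative of $\exp(-1/u^2)$ tends to zero at the zero of $u$. This proves (b). □

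Both systems satisfy the hypotheses of [7, Theorem 3.1]. Under those hypotheses, therefore, no deterministic method with boundedly many evaluations per iteration has guaranteed local Q-order greater than one.

### 4.2. Small rank defects

From now on $\nu=n-r$, $y\in\mathbb R^\nu$, $z\in\mathbb R^r$, and $p\ge3$ is a fixed integer. We use systems $F=(G,H,\dots,H)$, with the scalar function $H$ repeated $r$ times. They are small $C^p$ perturbations of

$$G(y,z)=y,\qquad H(y,z)=\mathbf 1y+\tfrac12\|z\|^2,\qquad\mathbf 1=(1,\dots,1). \tag{4.1}$$

For such a system, $G=0$ defines $y=\varphi(z)$ globally, and $g(z)=H(\varphi(z),z)$ has Hessian close to $I$.

Suppose that $\min g=g(z^*)=0$. Then $F$ has a unique zero, and its Jacobian there has rank $\nu$ because $g'(z^*)=0$. Moreover $\|y-\varphi(z)\|\le C\|F\|$ and $\|z-z^*\|^2\le Cg(z)\le C'\|F\|$. So the system belongs to $\mathcal Q(n,r)$.

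Within a phase we write $\varepsilon=\varepsilon_k$ and $\eta=\varepsilon^{p+1}$. A polynomial of degree at most two with coefficients $O(\eta)$, cut off at radius $\varepsilon$, has $C^p$ norm $O(\varepsilon)$. Each phase will make boundedly many changes of $C^p$ norm $O(\varepsilon)$ and end with $\min g=0$. The systems therefore stay within $O(\varepsilon_0)$ of (4.1) and converge in $C^p$ to a member of $\mathcal Q(n,r)$.

Constants within a phase depend only on $n$ and $p$, and $\varepsilon_0$ is chosen small after them.

The first bound expresses that a method must resolve all $r$ null directions of the linearized equations. We begin with a lemma on row vectors.

**Lemma 4.2.** *Let $s\ge1$ and $d\ge0$ be integers, and let $S\subset\{1,\dots,\nu\}$ satisfy $|S|\ge d+2s+r+1$. Let $M_j$, $j\in S$, be symmetric $r\times r$ matrices with*

$$0\preceq M_j\preceq I,\qquad\sum_{j\in S}(I-M_j)\preceq sI.$$

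*Let $u\in[1/2,2]^\nu$, and let at most $\nu$ subspaces $L_i\subset\mathbb R^\nu$ of codimension at most $d$ be given. Then there is a $\nu\times r$ matrix $Y$ such that:*

(a) *its rows are $Y_j=t_jM_j^{1/2}$ with $\|t_j\|\le1$ for $j\in S$, and are zero otherwise;*

(b) *$uY=0$;*

(c) *for each $i$, every $w\in\mathbb R^r$ equals $lY$ for some $l\in L_i$ with $\|l\|\le C\|w\|$.*

**Proof.** Any $s+1$ of the $M_j$ have sum $\succeq I$, so their row spaces span $\mathbb R^r$. Let $\mathcal T$ be the linear space of tuples $(t_j)$, of any size, for which $uY=0$.

Fix $i$ and a set $S_0\subset S$ of $s+1$ indices. The elements of $L_i$ supported in $S\setminus S_0$ form a space of dimension at least $s+r$. Their coordinates can therefore be prescribed freely on some set $S_1\subset S\setminus S_0$ of size $s+r$.

Choose $r$ independent rows $Y_j=t_jM_j^{1/2}$ with distinct indices in $S_1$, one after another. This is possible because at least $s+1$ indices are unused at each choice. Choose the rows in $S_0$ so that $uY=0$, and let all others vanish. Then $L_iY=\mathbb R^r$.

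Thus, for each $i$, surjectivity fails only on a proper algebraic subset of $\mathcal T$. Some unit element of $\mathcal T$ works for all $i$.

The map $(t_j)\mapsto uY$ is onto, so $\mathcal T$ depends continuously on the data. Take the least of the $r$th singular values of the maps $L_i\ni l\mapsto lY$, and maximize it over the unit ball of $\mathcal T$. The result is a positive continuous function of the data. The data range over finitely many compact sets, which gives a uniform $C$. □

**Lemma 4.3.** *Uniformly for $2\le r\le\sqrt n$, as $n\to\infty$,*

$$E(n,r)\le(2+o(1))\frac{\log(n/r)}{n^2}.$$

**Proof.** Put

$$s=\Big\lceil\frac n{\log n}\Big\rceil,\quad s'=2s+r+2,\quad T=\Big\lfloor\frac{(\nu-s')^2}2\Big\rfloor,\quad R=2+\Big\lceil\frac T{s(r-1)}\Big\rceil.$$

*Start of a phase.* On the ball of radius $\varepsilon$ about the current zero, $G$ is affine and $H$ differs from (4.1) by a constant. Move the origin to this zero. All changes will be cut off at radius $\varepsilon$ in $\mathbb R^n$, and the formulas below refer to the half ball.

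Identify $G$ with its matrix. Let $A$ be its $y$-block and let $V=\binom{\varphi'}{I}$, so that $GV=0$. Add $\eta^{2R}/2$ to $H$. Then, near the origin,

$$g(z)=\tfrac12\|z\|^2+\tfrac12\eta^{2R}. \tag{4.2}$$

We keep $H$ fixed from now on, and preserve (4.2) until the last step.

Let $d_j$ count the evaluations of $G_j$ in this phase. Let $\mathcal R_j$ be the space of linear functionals vanishing at their points, and $\Pi_j$ its orthogonal projector. Adding an element of $\mathcal R_j$ to $G_j$ changes no answer. Put $Q_j=V^{\mathrm T}\Pi_jV$, so that

$$\{aV:a\in\mathcal R_j,\ \|a\|\le1\}=\{tQ_j^{1/2}:\|t\|\le1\}. \tag{4.3}$$

Initially $Q_j\succeq I$, and always $Q_j\preceq CI$.

Let $d\ge0$ be the largest integer for which $S=\{j:d_j\le d\}$ has at least $d+s'$ elements. It exists, since otherwise

$$\sum_jd_j\ge\sum_{d=0}^{\nu-s'}(\nu-s'-d+1)>T.$$

As the counts grow, $d$ and $S$ can only decrease.

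*The potential.* The matrices $Q_j$, $j\in S$, will remain positive definite. For $\Lambda\succ0$ put

$$\Psi(\Lambda)=\sum_{j\in S}\log\det(I+\Lambda Q_j^{-1})-s\log\det\Lambda.$$

Minimizing such a function is a normalization in the manner of Barthe [1] and Forster [6]. Since $0<s<|S|$, $\Psi$ tends to infinity if an eigenvalue of $\Lambda$ tends to $0$ or $\infty$. A minimizer therefore exists, and it satisfies $\sum_{j\in S}(Q_j+\Lambda)^{-1}=s\Lambda^{-1}$. For

$$M_j=I-\Lambda^{1/2}(Q_j+\Lambda)^{-1}\Lambda^{1/2}$$

we obtain

$$0\preceq M_j\preceq I,\qquad\sum_{j\in S}(I-M_j)=sI,\qquad\Lambda^{1/2}M_j\Lambda^{1/2}\preceq Q_j. \tag{4.4}$$

In particular $\Lambda\preceq\sum_{j\in S}Q_j\preceq CI$. Initially $\min\Psi\le C$, and shrinking $S$ cannot increase $\Psi$.

*One evaluation.* Answer with the current system. Let $j_0$ be the component of $G$ requested, if any. Update $S$ and the spaces $\mathcal R_j$. Let $\Lambda$ minimize $\Psi$ for the new $S$ and the old matrices $Q_j$.

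Apply Lemma 4.2 to $S\setminus\{j_0\}$, with $u=\mathbf 1A^{-1}$ and $L_i=\{l:lG\in\mathcal R_i\}$ for $i\in S$. Put

$$\Delta=\binom{A^{-1}Y\Lambda^{1/2}}0.$$

We have $(lG)V=0$ and $(lG)\Delta=lY\Lambda^{1/2}$. Hence, for $i\in S$, $a\in\mathcal R_i$ and $w\in\mathbb R^r$, adding a suitable $lG$ to $a$ gives $a'\in\mathcal R_i$ with

$$a'V=aV,\qquad a'\Delta=w\Lambda^{1/2},\qquad\|a'\|\le C(\|a\|+\|w\|). \tag{4.5}$$

For $j\in S\setminus\{j_0\}$, (4.3)–(4.5) provide $a_j\in\mathcal R_j$ of bounded norm with $a_jV=Y_j\Lambda^{1/2}$ and $a_j\Delta=0$. Replace $G_j$ by $G_j-\eta a_j$ for these $j$. The new matrix annihilates $V+\eta\Delta$, which is therefore the new $V$. Since $uY=0$, (4.2) is preserved.

Let $Q_i'$ be formed from the old $V$ and the new $\Pi_i$. By (4.3) and (4.5), the new matrices satisfy

$$Q_i^+\succeq c(Q_i'+\eta^2\Lambda),\qquad i\in S. \tag{4.6}$$

For $i\ne j_0$ we have $Q_i'=Q_i$, so the $i$th term of $\Psi(\Lambda)$ grows by at most $C$.

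If $j_0\in S$, let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $\Lambda^{-1/2}Q_{j_0}\Lambda^{-1/2}$. The corresponding term is $\sum_t\log(1+1/\mu_t)$. The matrix $Q_{j_0}-Q'_{j_0}$ is positive semidefinite of rank at most one. Interlacing and (4.6) give $\mu_t^+\ge c\mu_{t+1}$ for $t<r$, and $\mu_r^+\ge c\eta^2$. Altogether, one evaluation increases $\min\Psi$ by at most $2\log(1/\eta)+C$.

*End of the phase.* The last $\Lambda$ used satisfies

$$-s\log\det\Lambda\le2T\log(1/\eta)+C.$$

Since $\Lambda\preceq CI$, its second largest eigenvalue is at least $c\eta^{2T/(s(r-1))}$. Fix $j\in S$. By (4.6), $Q_j$ now has two eigenvalues at least $c\eta^{2R-2}$. So every unit vector $w$ in a certain plane equals $aV$, with $a\in\mathcal R_j$ and $\|a\|\le C\eta^{1-R}$.

Add $\sigma a$ to $G_j$, where $0\le\sigma\le2\eta^R$. This is a change of size $O(\eta)$. If $A_\sigma$ is the new $y$-block, then

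$$g(z)=\tfrac12\|z\|^2-\sigma\beta wz+\tfrac12\eta^{2R},\qquad\beta=\mathbf 1A_\sigma^{-1}e_j\in[\tfrac12,2].$$

By continuity we can arrange $\sigma\beta=\eta^R$. Then $g(z)=\frac12\|z-\eta^Rw^{\mathrm T}\|^2$.

Among $2T+1$ equally spaced choices of $w$, one puts $\eta^Rw^{\mathrm T}$ at distance at least $2\eta^{R+1}$ from the $z$-parts of all recorded points. The next phase can start with radius $\eta^{R+1}$.

Lemma 4.1 now applies with $\Gamma=(p+1)(R+1)$. As $n\to\infty$, we have $T\sim n^2/2$ and $\log\Gamma=\log(n/r)+O(\log\log n)$. □

### 4.3. Large rank defects

The second bound expresses that each of the $\nu$ regular equations contributes its own Hessian to $g$. Symmetric $r\times r$ matrices carry the Frobenius norm.

**Lemma 4.4.** *Let $b\ge1$ be an integer, and let $\mathcal H_1,\dots,\mathcal H_\nu$ be spaces of symmetric matrices with $\sum_i\dim\mathcal H_i>8b\nu r$. There are subspaces $\mathcal H_i'\subset\mathcal H_i$, a subspace $W\subset\mathbb R^r$ with $\dim W\ge b$, and $\kappa\in[\kappa_0,1]$, where $\kappa_0>0$ depends only on $n$, such that:*

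(a) *$\operatorname{dist}(Mv,W)\le\kappa^2\|M\|/4$ for $M\in\mathcal H_i'$ and $\|v\|=1$.*

(b) *Let $U\subset W$ have dimension $b$, and let $\mathcal L_i\subset\mathcal H_i'$ have total codimension at most $4b^2\nu$. For some unit $v\in U$, the maps $\mathcal L_i\ni M\mapsto Mv$ together have at least $4b\nu$ singular values $\ge2\kappa$.*

**Proof.** For a subspace $K\subset\mathbb R^r$, put $\mathcal H_{i,K}=\{M\in\mathcal H_i:MK=0\}$. Choose $K$ to maximize

$$\sum_i\dim\mathcal H_{i,K}+8b\nu\dim K,$$

and let $W=K^\perp$, of dimension $w$. By symmetry, the matrices in $\mathcal H_{i,K}$ have range in $W$. Comparison with $K=0$ gives

$$8b\nu w<\sum_i\dim\mathcal H_{i,K}\le\nu w(w+1)/2,$$

so $w\ge b$.

Let $U\subset W$ have dimension $b$. Comparison with $K+U$ shows that the restriction maps $M\mapsto M|_U$ on the $\mathcal H_{i,K}$ have total rank at least $8b^2\nu$. On subspaces $\mathcal L_i$ of total codimension at most $4b^2\nu$, their total rank is at least $4b^2\nu$. For some vector $v$ of an orthonormal basis of $U$, the maps $M\mapsto Mv$ thus have total rank at least $4b\nu$.

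By compactness in $U$ and the $\mathcal L_i$, there is $\kappa\in(0,1]$ for which (b) holds with $\mathcal H_i'=\mathcal H_{i,K}$ and with $3\kappa$ in place of $2\kappa$.

It remains to make $\kappa$ uniform. Every family close enough to $(\mathcal H_i)$ has the form $(O_i\mathcal H_i)$, where the $O_i$ are orthogonal operators on the symmetric matrices and $\|O_i-I\|\le\kappa^2/4$. For that family, $W$, $\kappa$ and the spaces $O_i\mathcal H_{i,K}$ satisfy (a) and (b). The families form a finite union of compact products of Grassmannians. A finite subcover gives $\kappa_0$. □

**Lemma 4.5.** *Uniformly for $n>r$, as $r\to\infty$,*

$$E(n,r)\le(2+o(1))\frac{\log r}{(n-r)r^2}.$$

**Proof.** Keep $H$ as in (4.1) and take $G_i=y_i-u_i(z)$. Then

$$g(z)=\tfrac12\|z\|^2+\sum_iu_i(z).$$

In this proof, points are identified with their $z$-parts. Put

$$b=\Big\lceil\frac r{(\log r)^{1/3}}\Big\rceil,\qquad N=\Big\lfloor\frac{r^2/2-8br}{b^2}\Big\rfloor,\qquad T=Nb^2\nu.$$

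For large $r$ we have $b\ge2$ and $r\le3b^2$. A phase consists of $N$ *blocks*. A block consists of $b$ *rounds* of $b\nu$ evaluations each.

*Start of a block.* A block starts with the zero $\zeta_0$ of $g$ and a radius $\varepsilon'\le\varepsilon$. The function $g$ is a quadratic polynomial on $B(\zeta_0,\varepsilon')$, and all recorded points are at distance at least $2\varepsilon'$ from $\zeta_0$. In the first block $\varepsilon'=\varepsilon$.

Write $P_M(z)=\frac12(z-\zeta_0)^{\mathrm T}M(z-\zeta_0)$. Call $M$ *admissible for $i$* if $P_M$ vanishes wherever $G_i$ has so far been evaluated in this phase. Such a polynomial, cut off at radius $\varepsilon$ about $c_k$, can be added to $u_i$ without changing an answer.

Let $\mathcal H_i$ be the space of matrices admissible for $i$ at the start of the block. The total dimension is at least $\nu r(r+1)/2-T>8b\nu r$. Apply Lemma 4.4, and take $v$ from (b) with $\mathcal L_i=\mathcal H_i'$ and any $U$.

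Put $t_0=(\varepsilon')^{p+1}$ and $t_j=\eta^jt_0$. Add to $u_1$ an affine function with coefficients $O(t_0)$, cut off at radius $\varepsilon'$ about $\zeta_0$. Choose it so that $g$ has minimum $t_1^2$ at $\zeta_1=\zeta_0+t_0v$. This change has $C^p$ norm $O(\varepsilon')$ and affects no answer.

*The invariant.* At the start of round $j$, the following hold.

(i) The minimum of $g$ is $t_j^2$ and is attained at $\zeta_j=\zeta_{j-1}+tv$, where $\|v\|=1$ and $t_{j-1}\le t\le2t_{j-1}$.

(ii) Let $\mathcal L_i^j$ consist of the currently admissible $M\in\mathcal H_i'$ with $M(\zeta_{j-1}-\zeta_0)=0$. The maps $\mathcal L_i^j\ni M\mapsto Mv$ together have at least $4b\nu$ singular values $\ge\kappa$.

Both statements hold for $j=1$.

*One round.* Answer $b\nu$ evaluations with the current system. Restrict each $\mathcal L_i^j$ to the matrices that are still admissible and satisfy $v^{\mathrm T}Mv=0$. These are at most $2b\nu$ linear conditions in all. By interlacing, some index $i$ retains at least $b$ singular values $\ge\kappa$.

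Hence there is a $b$-dimensional space $U'$ in which every unit vector $w$ equals $Mv$ for such a matrix, with $\|M\|\le1/\kappa$. Since $M(\zeta_{j-1}-\zeta_0)=0$, we have

$$P_M(\zeta_j)=0,\qquad\nabla P_M(\zeta_j)=tw.$$

Subtract $\sigma P_M$, cut off at radius $\varepsilon$ about $c_k$, from $u_i$, where $0\le\sigma\le2\eta$. The new Hessian $D$ of $g$ on $B(\zeta_0,\varepsilon'/2)$ is $I+O(\varepsilon_0)$. The new minimizer and minimum are

$$\zeta_j+\sigma tD^{-1}w,\qquad t_j^2-\tfrac12\sigma^2t^2w^{\mathrm T}D^{-1}w.$$

The minimum is negative at $\sigma=2\eta$. Choose $\sigma$ to make it $t_{j+1}^2$ if $j<b$, and $0$ if $j=b$. In both cases

$$\zeta_{j+1}-\zeta_j=t_j\big(\sqrt2\,w+O(\varepsilon_0)\big). \tag{4.7}$$

It remains to choose $w$. Let $j<b$. By Lemma 4.4(a), unit vectors of $U'$ are within $\kappa/4$ of $W$. The projection $U$ of $U'$ on $W$ therefore has dimension $b$.

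The spaces $\mathcal L_i^{j+1}$ do not depend on $w$. Their total codimension in the $\mathcal H_i'$ is at most $b^2\nu+r\nu\le4b^2\nu$. Lemma 4.4(b) supplies a unit vector $\bar v\in U$ for them. Choose the unit $w\in U'$ whose projection is a positive multiple of $\bar v$. Then $\|w-\bar v\|\le\kappa/2$. By (4.7), the direction of $\zeta_{j+1}-\zeta_j$ is within $\kappa$ of $\bar v$. This restores (i) and (ii).

For $j=b$, try $2b^2\nu+1$ equally spaced unit vectors $w$ in a plane of $U'$. By (4.7), the resulting zeros have mutual distances at least $ct_b$. One of them is at distance at least $2t_{b+1}$ from all points recorded in the block. The next block starts there, with radius $t_{b+1}$.

*The exponent.* If $\varepsilon'=\varepsilon^a$, a block replaces $a$ by $(p+1)(a+b+1)$. It therefore multiplies $a+2b+2$ by at most $p+1$. The phase ends with radius $\varepsilon^\Gamma$, where $\Gamma\le(2b+3)(p+1)^N$.

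Since $N\le(\log r)^{2/3}$, we get $\log\Gamma\le(1+o(1))\log r$. Also $T\sim\nu r^2/2$. Lemma 4.1 completes the proof. □

We can now prove the main result.

**Theorem 4.2** (*Optimal efficiency*). *Let $2\le r=r(n)\le n/2$ and*

$$\Phi(n,r)=\frac{2\log(r+n/r)}{n^2+nr^2}.$$

*As $n\to\infty$,*

$$(1-o(1))\,\Phi(n,r)\le E(n,r)\le(2+o(1))\,\Phi(n,r).$$

*If $r=o(\sqrt n)$, or if $r/\sqrt n\to\infty$ and $r=o(n)$, then $E(n,r)=(1+o(1))\Phi(n,r)$. Algorithm 2.1 with $q=\lceil(r+n/r)/\log n\rceil$ attains the lower estimate. All these statements remain true if the class is restricted to $C^p$ systems, for any fixed $p\ge3$.*

**Proof.** For this $q$ we have $\log q\sim\log(r+n/r)$ and $qn(r+1)=o(n^2+nr^2)$. Theorem 3.1 gives the lower estimate.

For $r\le\sqrt n$, Lemma 4.3 gives

$$E/\Phi\le(1+o(1))(1+r^2/n).$$

For $r\ge\sqrt n$, Lemma 4.5 gives

$$E/\Phi\le(1+o(1))\,\frac n{n-r}\Big(1+\frac n{r^2}\Big).$$

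Each of the last two factors is at most $2$. The first tends to $1$ when $r\le n^{3/4}$, and the second when $r\ge n^{3/4}$. All the assertions follow, since the hard systems are of class $C^p$. □

### 4.4. Comparison

(1) *Evaluations per iteration.* The cost $n^2/2+O(n)$ stated in [7] for order two is attained here for every fixed order, under (A)–(C) with fixed $m,\alpha,r$. The conditions $\nabla f_i(x^*)\ne0$ are not needed. On $\mathcal Q(n,r)$, the leading term $n^2/2$ persists for all $r=o(\sqrt n)$. If $r^2/(n\log n)\to\infty$ and $r\le n/2$, no deterministic method is Q-quadratic on this class with $O(n^2)$ evaluations per iteration.

(2) *Efficiency.* Brent's methods attain $(2+o(1))n^{-2}\log n$ at regular zeros. Theorem 4.2 gives the following values at singular zeros with quadratic growth.

| Rank defect | $E(n,r)$, up to a factor $1+o(1)$ |
|---|---|
| $2\le r=n^{o(1)}$ | $2n^{-2}\log n$ |
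| $r\sim n^a$, $0<a<1/2$ | $2(1-a)\,n^{-2}\log n$ |
| $r\sim n^a$, $1/2<a<1$ | $2a\,n^{-1-2a}\log n$ |

(3) *Limitations.* A gap of a factor at most $2+o(1)$ remains when $r$ is comparable to $\sqrt n$, or comparable to $n$ with $r\le n/2$. The lower bounds concern deterministic methods. The results are local and assume exact arithmetic. No numerical experiments are reported, and no claim is made about fixed precision.
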